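# The exact efficiency loss of global modal regression in an exponential model with many active parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the global maximizer of the Gaussian-kernel modal regression criterion, with fixed bandwidth $h$, in an exponential regression model. There are $p$ standard normal covariates, $\log n\le p\le\sqrt n$, the coefficient vector satisfies $1\le\|\beta^*\|^2=O(p)$, and the errors are symmetric and unimodal with finite variance. We show that the squared error is at most of the order of the trace of the inverse information if and only if $\|\beta^*\|^2=O(\log n)$. When $\|\beta^*\|^2/\log n\to\infty$, least squares still attains that order, but the modal estimator misses it by the factor $(\|\beta^*\|^2/\log n)^{\gamma/2+o_p(1)}$, where $\gamma=\{\mathrm E\exp(-\varepsilon^2/2h^2)\}^{-2}-1$.

*Keywords:* Modal regression; Nonlinear models; Diverging number of parameters; Relative efficiency; Leverage

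## 1. Introduction

Modal regression fits a model by maximizing a kernel estimate of the residual density at zero (Yao, Lindsay and Li 2012; Yao and Li 2014). Its attraction is that robustness seems to cost almost nothing. With a Gaussian kernel $\phi_h$ and errors of variance $\sigma^2$, the classical asymptotic variance is that of least squares multiplied by
$$R(h)=\frac{\mathrm E\,\phi_h'(\varepsilon)^2}{\sigma^2\{\mathrm E\,\phi_h''(\varepsilon)\}^2}.$$
This ratio can be brought close to one for normal errors, and far below one for contaminated errors.

Lv, Zhu and Yu (2014) extended the method to nonlinear models with a diverging number of parameters, using the SCAD penalty of Fan and Li (2001). They tested it on the model
$$y_i=\tfrac12+\exp(x_i^T\beta^*)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
with normal covariates and three nonzero coefficients. Their theory concerns a local maximizer and assumes that the normalized information matrix converges. In (1.1) this keeps $\|\beta^*\|$ bounded, so the number of active coefficients of constant size cannot grow. We ask what happens to the modal estimator when it does grow.

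The difficulty is leverage. The gradients in (1.1) have lognormal weights, and for large $\|\beta^*\|$ the information is dominated by extreme observations, as in the random energy model (Derrida 1981). The classical rates for redescending estimators in growing dimension (Smucler 2016; Loh 2017) are proved for regular designs. Stefanski (1991) observed that high-breakdown estimators can be very inefficient at designs with leverage points, which is the closest precedent for the effect found here.

Exact error formulas for elliptical designs were obtained for convex losses by El Karoui (2018) and, by the replica method, by Adomaityte et al. (2023). Vilucchio et al. (2025) treat nonconvex losses with a Lipschitz proximal map. Liu, Adhikari and Pandit (2026) allow discontinuous proximal maps, and describe an algorithm whose fixed points are stationary points. None of these results locates the global optimum of a bounded loss under unbounded leverage.

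Our contributions are twofold. Both assume a fixed bandwidth, standard normal covariates, symmetric unimodal errors of finite variance, $\log n\le p\le\sqrt n$ and $1\le\|\beta^*\|^2=O(p)$. First, we show that the unpenalized global maximizer attains the rate given by the information matrix exactly when $\|\beta^*\|^2=O(\log n)$. Second, we find the exact exponent of its loss beyond this threshold. The exponent is not a function of $R(h)$ and is always positive. Least squares therefore becomes infinitely more efficient than modal regression, even under the contaminated errors for which the latter was designed.

Section 2 states the results. Section 3 explains the exponent, Section 4 evaluates it in examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. Methodology and asymptotic properties

### 2.1. Modal estimation and variable selection

Let $x_i\sim N(0,I_p)$ be independent; another common variance only rescales $\beta^*$. Both $p$ and $\beta^*$ depend on $n$. The modal criterion is
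$$Q_n(\beta)=\sum_{i=1}^n\phi_h\big(y_i-\tfrac12-e^{x_i^T\beta}\big)-n\sum_{j=1}^p p_\lambda(|\beta_j|),\tag{2.1}$$
where $\phi_h$ is the $N(0,h^2)$ density and $p_\lambda$ is the SCAD penalty. We allow $\lambda=0$, which gives the unpenalized estimator, or the oracle estimator if only active covariates are included.

Let $\hat\beta$ be any point at which $Q_n$ is within 1 of its supremum. Let $\tilde\beta$ be the unpenalized nonlinear least squares estimator. Our benchmark is the trace of the inverse of
$$\mathcal I_n=\sum_{i=1}^n e^{2x_i^T\beta^*}x_ix_i^T .$$
Classical theory predicts squared errors $\sigma^2\operatorname{tr}\mathcal I_n^{-1}$ for $\tilde\beta$ and $R(h)\sigma^2\operatorname{tr}\mathcal I_n^{-1}$ for $\hat\beta$.

### 2.2. Asymptotic properties

Let $\bar\Phi$ be the standard normal tail function, and define
$$\tau=\|\beta^*\|,\qquad \bar\Phi(q)=p/n,\qquad \theta=\tau/q,\qquad \rho=e^{-\tau q}.$$
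Since $p\le\sqrt n$, we have $\theta^2\asymp\tau^2/\log n$. Further, put
$$K(t)=e^{-t^2/(2h^2)},\qquad \mu=\mathrm EK(\varepsilon)\in(0,1),\qquad \gamma=\mu^{-2}-1 .$$
Conditions (C1)–(C2) in the Appendix are the assumptions listed in the Introduction, and (C3) requires $p\lambda^2\to0$.

**Theorem 1.** *Suppose that (C1)–(C2) hold, $\lambda=0$ and $\theta=O(1)$. Then $\|\hat\beta-\beta^*\|^2=O_p(\operatorname{tr}\mathcal I_n^{-1})$.*

**Theorem 2 (Exact loss).** *Suppose that (C1)–(C3) hold and $\theta\to\infty$.*

*(a) The ratio $\operatorname{tr}\mathcal I_n^{-1}/\rho^2$ is bounded away from zero and infinity in probability, and $\|\tilde\beta-\beta^*\|=O_p(\rho)$. For normal errors, also $\rho/\|\tilde\beta-\beta^*\|=O_p(1)$.*

*(b) The modal estimator satisfies*
$$\|\hat\beta-\beta^*\|^2=\rho^2\,\theta^{\gamma+o_p(1)}.\tag{2.2}$$

**Corollary 1.** *Suppose that (C1)–(C3) hold.*

*(a) For $\lambda=0$, $\|\hat\beta-\beta^*\|^2=O_p(\operatorname{tr}\mathcal I_n^{-1})$ if and only if $\|\beta^*\|^2=O(\log n)$.*

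*(b) If $\theta\to\infty$, then $\|\hat\beta-\beta^*\|^2/\|\tilde\beta-\beta^*\|^2\ge\theta^{\gamma-o_p(1)}$. For normal errors this ratio equals $\theta^{\sigma^2/h^2+o_p(1)}$.*

*(c) Let $\beta^*$ have $s$ nonzero entries. If $\theta\to\infty$, $\tau^2=O(s)$ and $\limsup s/p<1$, then the probability that $\hat\beta$ sets all inactive coefficients to zero tends to zero.*

**Remark 1.** Suppose that $p$ is a power of $n$, and that a fixed fraction of the coefficients are of constant size while the rest vanish. Then the loss in (2.2) is $p^{\gamma/2+o_p(1)}$. Selecting $h$ from a fixed finite grid does not remove it, because $\gamma>0$ at every grid point.

**Remark 2.** These results do not contradict the theorems of Lv, Zhu and Yu (2014), whose condition on the information fails here. Part (c) of the corollary has a simple cause: at the scale $\rho$, the penalty is negligible. The loss in (2.2) has a different cause and is present without any penalty.

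## 3. The profile of the modal objective function

This section is an informal guide to the proof of (2.2). Put $L=\log\theta$ and $m=p/\theta$. About $p+\alpha mL$ observations are sensitive to a change in $\beta$ of length $\rho\theta^{\alpha}$. Any $p$ of them can be interpolated. Fitting one more raises its contribution $K$ from about $\mu$ to 1, whereas abandoning an observation lowers its contribution to 0.

Suppose that $\kappa mL$ observations are abandoned. They can be chosen in about $\exp(\kappa mL^2)$ ways. For each choice there remain $(\alpha-\kappa)mL$ surplus equations, which are nearly satisfiable with probability about $\exp\{-(\alpha-\kappa)^2mL^2/2\}$. A successful choice should thus exist when $(\alpha-\kappa)^2<2\kappa$. With the smallest such $\kappa$, the gain in the criterion is $mL\,\Psi(\alpha)$, where
$$\Psi(\alpha)=\sqrt{1+2\alpha}-1-\mu\alpha .\tag{3.1}$$
This function is strictly concave and has its maximum $(1-\mu)^2/(2\mu)>0$ at $\alpha=\gamma/2$. The maximizer gives up some accurate high-leverage observations in order to fit the noise in a larger number of others.

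Lemmas A.4 and A.5 prove the two matching bounds. The second borrows the block-sparse codebook of sparse regression codes (Venkataramanan, Joseph and Tatikonda 2014), and Frieze's (1990) device of strengthening a second moment bound by concentration.

## 4. Numerical values

For errors with law $\sum_j\pi_jN(0,\sigma_j^2)$,
$$\mu=\sum_j\pi_j(1+\sigma_j^2/h^2)^{-1/2},\qquad R(h)=\frac{\sum_j\pi_j\sigma_j^2(1+2\sigma_j^2/h^2)^{-3/2}}{\sigma^2\{\sum_j\pi_j(1+\sigma_j^2/h^2)^{-3/2}\}^2}.$$
Table 1 evaluates these formulas for two of the error laws used by Lv, Zhu and Yu (2014). For the mixture with $h=2$, classical theory makes modal regression about seven times as efficient as least squares. Under Theorem 2 it is instead worse by a factor of at least $\theta^{0.46}$, with probability tending to one.

Table 1: Classical variance ratio and loss exponent.

| Error distribution | $h$ | $R(h)$ | $\gamma$ |
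|---|---|---|---|
| $N(0,1)$ | 1 | 1.540 | 1.000 |
| | 2 | 1.063 | 0.250 |
| | 3 | 1.015 | 0.111 |
| $0.9N(0,1)+0.1N(0,9^2)$ | 1 | 0.194 | 1.386 |
| | 2 | 0.139 | 0.463 |
| | 3 | 0.143 | 0.276 |

These are limiting values, not simulation results. The remainder in (2.2) may decay slowly, and we make no claim about moderate sample sizes.

## 5. Conclusions

Under (C1)–(C2), global modal regression in model (1.1) keeps the information rate only while $\|\beta^*\|^2=O(\log n)$. Beyond this point its accuracy is governed by the mean kernel weight $\mu$ rather than by $R(h)$. We have not treated bandwidths that grow with $n$. Nor have we treated the local maximizer reached by the modal EM algorithm from a good starting value, which may be more accurate than the global one.

## Appendix: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line, and "whp" means with probability tending to one. We use the following conditions.

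(C1) The errors are i.i.d., independent of the covariates, and have a symmetric unimodal density with variance $\sigma^2<\infty$. The bandwidth $h$ is fixed.

(C2) $\log n\le p\le\sqrt n$ and $1\le\tau^2\le C_0p$ for a constant $C_0$.

(C3) $\lambda\ge0$ and $p\lambda^2\to0$.

**Remark 3.** The density in (C1) is a mixture of centred uniform densities. Differentiating for each of these shows that $\mathrm EK(\varepsilon-t)$ is even, strictly decreasing for $t>0$, and has a negative second derivative at zero. Hence
$$\mu-\mathrm EK(\varepsilon-t)\ge c\min(1,t^2).\tag{A.1}$$

We also use three facts about Gaussian variables.

(F1) If $Y\ge0$ is a nonzero polynomial of degree at most two in normal variables, then $P(Y\le t\,\mathrm EY)\le C\sqrt t$ (Carbery and Wright 2001).

(F2) A $j\times l$ standard Gaussian matrix $U$ has $\|U\|\le\sqrt j+\sqrt l+t$ with probability at least $1-e^{-t^2/2}$. If $2\le j\le l-2$, its pseudoinverse has $\mathrm E\|U^+\|\le e\sqrt l/(l-j)$ (Halko, Martinsson and Tropp 2011, Section 10).

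(F3) If $j>l$, the column space of $U$ is uniformly distributed. Given this space and a vector $\xi$ in it, the solution of $Uv=\xi$ has $\|v\|^2\sim\|\xi\|^2/\chi^2_{j-l+1}$. This follows from the polar decomposition and Muirhead (1982, Theorem 3.2.12).

Write $x_i=(z_i,u_i)$ in an orthonormal basis whose first vector is $\beta^*/\tau$. Put $W_i=e^{\tau z_i}$, $\delta=\beta-\beta^*$, $\hat\delta=\hat\beta-\beta^*$, and
$$f_\delta(x,\varepsilon)=K\{\varepsilon-W(e^{x^T\delta}-1)\}-K(\varepsilon),\qquad \Lambda(r)=n\,\mathrm E\min(1,r^2W^2).$$

**Lemma A.1.** *Assume (C1)–(C2). There is $c>0$ such that, for every $\eta>0$ and some $C_\eta$, with probability at least $1-\eta$,*
$$\sum_if_\delta(x_i,\varepsilon_i)\le-c\Lambda(\|\delta\|)\quad\text{whenever }\Lambda(\|\delta\|)\ge C_\eta p.$$

**Proof.** Given $z\ge1$, (F1) shows that $|x^T\delta|\ge c\|\delta\|$ with probability at least $1/2$. Also $W\ge1$ there, and $|e^t-1|\ge\min(|t|,1)/2$. By (A.1), and because $W$ increases with $z$,
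$$n\mathrm Ef_\delta\le-cn\,\mathrm E[\min(1,W^2\|\delta\|^2);\,z\ge1]\le-c'\Lambda(\|\delta\|).$$

We claim that, for $r\in(0,\infty]$ with $\Lambda(r)\ge1$,
$$\mathrm E\sup_{\|\delta\|\le r}\Big|\sum_i\{f_\delta(x_i,\varepsilon_i)-\mathrm Ef_\delta\}\Big|\le C\sqrt{p\Lambda(r)}.\tag{A.2}$$
Symmetrize. The condition $f_\delta(x,\varepsilon)>t$ amounts to at most two inequalities linear in $\delta$, so the class is VC-subgraph with index $O(p)$. Its Rademacher sum over any $N$ given rows therefore has expected supremum at most $C\sqrt{pN}$ (van der Vaart and Wellner 1996, Sections 2.6 and 2.14). This proves (A.2) for $r\ge1$, where $\Lambda(r)\ge n/2$. For $r<1$ it handles the rows with $rW_i\ge1$, whose expected number is at most $\Lambda(r)$.

For the other rows, $t\mapsto K(\varepsilon_i+W_i-W_ie^t)$ has Lipschitz constant at most $C(1+W_i+|\varepsilon_i|)$. The contraction inequality bounds their contribution by
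$$C\{nr^2\,\mathrm E[(1+W^2+\varepsilon^2)\|x\|^2;\ rW<1]\}^{1/2}\le C\sqrt{p\Lambda(r)}.$$
Here we used $nr^2\le2\Lambda(r)$, split the term in $W^2z^2$ at $z^2=4\log n$, and used $p\ge\log n$.

By (A.2) and Markov's inequality, the assertion fails on the shell $2^jp\le\Lambda(\|\delta\|)\le2^{j+1}p$ with probability at most $C2^{-j/2}$. Summing over large $j$ proves the lemma. □

We next record a lower bound for the trace. Let $I$ be a set of rows determined by the $z_i$, with $d=p-1-|I|>0$. Let $V$ be the $d$-dimensional space orthogonal to $\beta^*$ and to the rows in $I$, and let $\mathcal I_V$ be the compression of $\mathcal I_n$ to $V$. Then $\operatorname{tr}\mathcal I_n^{-1}\ge\operatorname{tr}\mathcal I_V^{-1}\ge d^2/\operatorname{tr}\mathcal I_V$. The conditional mean of $\operatorname{tr}\mathcal I_V$ is $d\sum_{i\notin I}W_i^2$. Thus
$$1/\operatorname{tr}\mathcal I_n^{-1}=O_p\Big(d^{-1}\sum_{i\notin I}W_i^2\Big).\tag{A.3}$$

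**Proof of Theorem 1.** Define $r_0$ by $\Lambda(r_0)=p/4$. Write $\Lambda=\Lambda_1+\Lambda_2$, where $\Lambda_1(r)=nP(rW\ge1)$, so that $r\Lambda'(r)=2\Lambda_2(r)$.

Fix $R>1$ and put $t=\log(1/r)/\tau$. At $r_0$ we have $t\ge q$, so $t\ge q/2$ for all $r\le Rr_0$ and large $n$. With $\varphi$ the standard normal density,
$$\Lambda_1\le n\varphi(t)/t,\qquad \Lambda_2\ge ne^{-2}P(t-1/\tau<z<t)\ge ne^{-2}\varphi(t)/\tau .$$
Hence $\Lambda_1\le2e^2\theta\Lambda_2$. As $\theta$ is bounded, $\Lambda(Rr_0)\ge R^cp/4$ with $c$ independent of $R$. Lemma A.1 gives $\Lambda(\|\hat\delta\|)=O_p(p)$, and so $\|\hat\delta\|=O_p(r_0)$.

Take $I=\{i:r_0W_i\ge1\}$. Then $|I|\le p/2$ whp, and $\mathrm E\sum_{i\notin I}W_i^2\le p/(4r_0^2)$. By (A.3), $r_0^2=O_p(\operatorname{tr}\mathcal I_n^{-1})$. □

**Notation for Theorem 2.** From now on (C1)–(C3) hold and $\theta\to\infty$. Recall that $L=\log\theta$ and $m=p/\theta$. By (C2), $\theta^2=o(p)$, so $\sqrt p=o(m)$. Also $\rho=e^{-\theta q^2}$ is smaller than every power of $1/n$.

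Put $w_i=\rho W_i$ and order the rows so that $w_1\ge w_2\ge\cdots$. Define
$$N(a)=\#\{i:w_i\ge e^{-a}\},\qquad \nu(a)=\mathrm EN(a)=n\bar\Phi(q-a/\tau),\qquad m_a=\nu(a)/\theta .$$
Then $\nu(0)=p$. The normal hazard rate is increasing and lies between $t$ and $t+1/t$ at $t>0$. Consequently $(\log\nu)'$ is at most $2/\theta$ for $a\ge-\theta$, at least $1/(2\theta)$ for $a\le\tau q/2$, and $(1+o(1))/\theta$ for $a=O(L)$.

The ratio $N(a)/\nu(a)$ is a reverse martingale. Doob's inequality gives
$$\sup_{a\ge-\theta}|N(a)/\nu(a)-1|=O_p(p^{-1/2})=o_p(1/\theta).$$
Apart from applications of Lemma A.1, we condition on the $z_i$. We assume, as holds whp, that this supremum is $o(1/\theta)$ and that $\max|z_i|\le2q$. The pairs $(u_i,\varepsilon_i)$ remain i.i.d., and
$$\begin{aligned}&N(a)=p+ma+o(m)(1+|a|)&&\text{for }a=O(L),\\&N(a+1)-N(a)\le Cm_a&&\text{for }a\ge-\theta,\\&N(a)-p\ge m_a\min(a,\theta)/4&&\text{for }1\le a\le\tau q/2.\end{aligned}\tag{A.4}$$
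Summing over unit ranges of $\log w_i$ gives, for $a\ge-1$ and $j=1,2$,
$$\sum_{i>N(a)}w_i^j\le Cm_ae^{-ja},\qquad\sum_{i\le N(a)}w_i^{-j}\le Cm_ae^{ja}.\tag{A.5}$$

**Proof of Theorem 2(a).** Apply (A.3) with $I=\{i\le N(-1)\}$, for which $d\sim m$. By (A.5), $\rho^2/\operatorname{tr}\mathcal I_n^{-1}=O_p(1)$.

For the reverse bound, let $N=N(1)$ and $\Sigma=\sum_{i\le N}w_i^2x_ix_i^T$. Let $\Sigma_i$ be this sum without row $i$. The Sherman–Morrison formula gives
$$N-p=\sum_{i\le N}(1+w_i^2x_i^T\Sigma_i^{-1}x_i)^{-1}.$$
Since $z_i\ge1$, the mean of $x_i^T\Sigma_i^{-1}x_i$ given $\Sigma_i$ is at least $\operatorname{tr}\Sigma_i^{-1}$. By (F1), the $i$th summand has conditional mean at most $Cw_i^{-1}(\operatorname{tr}\Sigma_i^{-1})^{-1/2}$. As $\operatorname{tr}\Sigma_i^{-1}\ge\operatorname{tr}\Sigma^{-1}$,
$$(N-p)\,P(\operatorname{tr}\Sigma^{-1}>R)\le CR^{-1/2}\sum_{i\le N}w_i^{-1}\le CmR^{-1/2}.$$
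Thus $\operatorname{tr}\mathcal I_n^{-1}\le\rho^2\operatorname{tr}\Sigma^{-1}=O_p(\rho^2)$.

Whp, every $\beta$ whose residual sum of squares is at most that of $\beta^*$ satisfies $\sum_iW_i^2(e^{x_i^T\delta}-1)^2\le n^2$. For $i\le N$ this forces $|e^{x_i^T\delta}-1|\le1/2$. Hence $\delta^T\Sigma\delta\le4n^2\rho^2$, and $\|\delta\|$ is smaller than every power of $1/n$.

The same is true of the linearized solution $\delta_0=\mathcal I_n^{-1}\sum_iW_ix_i\varepsilon_i$, since $\mathrm E(\|\delta_0\|^2\mid x)=\sigma^2\operatorname{tr}\mathcal I_n^{-1}$. At all these points, replacing $e^{x_i^T\delta}-1$ by $x_i^T\delta$ changes the residual sum of squares by $o_p(1)$. Therefore $\tilde\delta=\tilde\beta-\beta^*$ satisfies $(\tilde\delta-\delta_0)^T\mathcal I_n(\tilde\delta-\delta_0)=o_p(1)$, so $\|\tilde\delta-\delta_0\|=o_p(\rho)$. The upper bound follows. For normal errors, (F1) applied to $\|\delta_0\|^2$ gives the lower bound. □

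For part (b), let $\bar x_i=(z_i/q,u_i)$ and $v=(v_1,v_\perp)=(q\delta_1,\delta_\perp)/\rho$. Then $x_i^T\delta=\rho\,\bar x_i^Tv$ and
$$\|v_\perp\|\le\|\delta\|/\rho\le\|v\|\le q\|\delta\|/\rho.\tag{A.6}$$
Let $X_I$ denote the matrix with rows $\bar x_i$, $i\in I$. By (F2), whp $\|X_{\{1,\dots,N\}}\|\le C\sqrt N$ for all $N\ge p/2$. Summing over unit ranges again gives, for all $v$ and $a\ge0$,
$$\sum_{i>N(a)}w_i|\bar x_i^Tv|\le C\nu(a)e^{-a}\|v\|.\tag{A.7}$$
Define the linearized residuals and the centred criterion by
$$r_i(v)=\varepsilon_i-w_i\bar x_i^Tv,\qquad \Delta(v)=\sum_{i=1}^nK(r_i(v))-p-\sum_{i>p}K(\varepsilon_i).$$

**Lemma A.2.** *Whp, the vector $\hat v$ corresponding to $\hat\beta$ lies in the ball $\|v\|\le e^{\tau q/3}$, and $\Delta(\hat v)$ is within $C$ of the supremum of $\Delta$ over that ball.*

**Proof.** The function $p_\lambda$ is $\lambda$-Lipschitz and bounded by $C\lambda^2$. By (C3), the penalty in (2.1) differs from its value at $\beta^*$ by $o(n)\min(1,\|\delta\|)$.

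If $\|\delta\|=e^{-\tau t}$ with $0\le t\le3q/4$, then $\Lambda(\|\delta\|)\ge n\bar\Phi(t)\ge cn\|\delta\|$. If $\|\delta\|\ge1$, then $\Lambda(\|\delta\|)\ge n/2$. In both cases the penalty change is $o(\Lambda)$, and $\Lambda/p\to\infty$ uniformly. Lemma A.1 gives $\|\hat\delta\|\le e^{-3\tau q/4}$ whp, so $\hat v$ lies in the ball.

On the ball, $\|\delta\|\le\rho^{2/3}$. The penalty thus varies by $o(1)$, and whp
$$W_i(e^{x_i^T\delta}-1)=w_i\bar x_i^Tv\,\{1+O(n^{-3})\}$$
uniformly. Since $\sup_t|tK'(\varepsilon-t)|\le C(1+|\varepsilon|)$, the difference $Q_n/\phi_h(0)-\Delta$ is constant on the ball up to $o_p(1)$. □

Fix $B>0$, and call row $i$ *fitted* by $v$ if $|r_i(v)|\le B$. Let $T=\{i\le N(-3L)\}$, so that $p-|T|\sim3mL$. Let $D(v)$ be the set of unfitted rows in $T$. For $D\subset T$, put
$$\mathcal V_D=\{v:r_i(v)=0\text{ for all }i\in T\setminus D\}.$$
This affine space has dimension $p-|T|+|D|$ and depends only on the rows in $T$.

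Deleting the first column of $X_T$ can only increase the norm of its pseudoinverse. By (F2), $\|X_T^+\|\le\sqrt p/m$ whp. Since $w_i\ge\theta^3$ on $T$, we obtain for every $v$
$$\operatorname{dist}(v,\mathcal V_{D(v)})\le(\sqrt p/m)\,B\sqrt p\,\theta^{-3}=B\theta^{-2}.\tag{A.8}$$
We will count the sets $D$ by means of
$$\sum_{D\subset T}\theta^{-|D|}\le(1+1/\theta)^p\le e^m.\tag{A.9}$$

For an integer $1\le a\le\tau q/3+1$, write
$$G=N(a)-p,\qquad J=\{|T|<i\le N(a)\},\qquad \ell_i=a+\log w_i.$$
Let $p+g(v)$ be the number of fitted rows among the first $N(a)$.

**Lemma A.3.** *Whp, for all such $a$, all integers $0\le b\le a$, and all $v$ with $e^{a-1}\le\|v\|\le e^a$ and $g=g(v)\ge0$,*
$$bg\le(G-g)L+\sum_{i\le N(a)}(b-\ell_i)_++C_B|J|\log L.\tag{A.10}$$

**Proof.** Fix $a$ and $b$, and condition on the rows in $T$. Let $D\subset T$ and $D'\subset J$ be the unfitted sets, so that $|D|+|D'|=G-g\le G$. The dimension of $\mathcal V_D$ is $d=|J|-G+|D|\le|J|$.

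Choose a maximal $e^{a-b}$-separated subset of $\{v\in\mathcal V_D:e^{a-2}\le\|v\|\le2e^a\}$. It has at most $(5e^b)^d$ points. Let $v'$ be the projection of $v$ on $\mathcal V_D$, and let $v''$ be a point of this net within $e^{a-b}$ of $v'$.

By (F2) and (A.9), outside an event of probability $e^{-|J|}$, the restriction of $X_J$ to the direction space of every $\mathcal V_D$ with $|D|\le G$ has norm at most $C\sqrt{|J|L}$. Also $\|X_J(v-v')\|^2\le CN(a)\theta^{-4}\le C|J|$ by (A.8). Put
$$t_i=\max(1/w_i,e^{a-b})=e^{a-\min(\ell_i,b)},\qquad \xi_i=r_i(v'')/(w_it_i).$$
Since $t_i\ge1$, these bounds give
$$\sum_{i\in J\setminus D'}\xi_i^2\le C|J|L.\tag{A.11}$$

For a fixed net point, the $\xi_i$, $i\in J$, are independent. Since $z_i/q\ge1/2$ on $J$, (F1) yields
$$P(|\xi_i|\le y)\le P\{|\bar x_i^Tv''|\le t_i(y+|\varepsilon_i|)\}\le C(1+y)e^{-\min(\ell_i,b)}.$$
Hence $\mathrm Ee^{-\xi_i^2/L}\le C\sqrt L\,e^{-\min(\ell_i,b)}$. Apply Markov's inequality and sum over the net, noting that $d-|J\setminus D'|=-g$. The probability that (A.11) holds at some net point is at most
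$$(CL)^{|J|}\exp\Big\{-bg+\sum_{i\le N(a)}(b-\ell_i)_+\Big\}.$$
If $(D,D')$ violates (A.10) and $C_B$ is large, this is at most $\theta^{-|D|}e^{-3|J|}$. By (A.9), the sum over all such pairs is at most $e^m2^{|J|}e^{-3|J|}\le e^{-|J|}$. Finally, there are $O(p^2)$ pairs $(a,b)$, and $|J|\ge m\ge\sqrt p$. □

**Lemma A.4.** *Let $\alpha(v)=L^{-1}\log\max(1,\|v\|)$ and fix $\epsilon>0$. Whp, every $v$ with $\|v\|\le e^{\tau q/3}$ and $\Delta(v)>0$ satisfies*
$$\Delta(v)\le mL\{\Psi(\alpha(v))+\epsilon\}\qquad\text{and}\qquad\|v\|\le C(1+\|v_\perp\|).$$

**Proof.** Let $a$ be the least positive integer with $\|v\|\le e^a$, and put
$$F_t(v)=\sum_{i>N(t)}\{K(r_i(v))-K(\varepsilon_i)\}.$$
By the strong law, $\sum_{p<i\le N(a)}K(\varepsilon_i)=(\mu+o_p(1))G$ uniformly in $a\ge1$. For $1\le t\le2L$, (A.4) therefore gives
$$\Delta(v)\le g+K(B)(G-g)-(\mu-o_p(1))G+Cm_at+F_{a+t}(v).\tag{A.12}$$
By (A.7), $F_{a+2L}(v)\le Cm_a$.

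*Large radii.* Take $B$ with $K(B)\le\mu/4$, and suppose that $a\ge AL$ for a large constant $A$. By (A.4), $m_aL\le4G/A$ and $|J|\le2G$. Suppose that $g\ge\mu G/4$, and take $b=\lceil12L/\mu\rceil$ in (A.10). The sum there is at most $Cm_ab^2\le CGL/A$, so
$$3GL\le GL+CGL/A+o(GL).$$
This is false for large $A$. Hence $g<\mu G/4$, and (A.12) with $t=2L$ gives $\Delta(v)\le(-\mu/2+C/A+o_p(1))G<0$. Fix such an $A$.

*Remaining radii.* Now $a\le AL$. Enlarge $B$ so that $AK(B)<\epsilon/2$. Since $\Delta(v)>0$, (A.12) with $t=2L$ gives $g\ge-CmL$. Thus $|D(v)|\le G-g\le CmL$.

By (A.9), the union of the sets $\mathcal V_D\cap\{\|v\|\le2e^a\}$ with $|D|\le CmL$ has a $\theta^{-2}$-net of cardinality $\exp(CmL^2)$. This net depends only on the rows in $T$.

Take $t=\sqrt L$. At a net point, the terms of $F_{a+t}$ are independent, have nonpositive means by (A.1), and have sub-Gaussian norms at most $Cw_ie^a$. By (A.5), the maximum over the net is at most $C(me^{-2t}\cdot mL^2)^{1/2}=o(mL)$, with probability at least $1-e^{-m}$. By (A.7) and (A.8), moving from $v$ to the net changes $F_{a+t}$ by $O(p\theta^{-2})=o(m)$. So (A.12) gives
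$$\Delta(v)\le g_+-\mu ma+\epsilon mL/2+o_p(mL).\tag{A.13}$$

If $a=1$, then $g\le G=O(m)$. If $a>1$ and $g\ge0$, take $b=\min(a,\lfloor g/m\rfloor)=g/m+o(L)$ in (A.10). By (A.4),
$$\sum_{i\le N(a)}(b-\ell_i)_+=\int_0^b\{N(a)-N(a-y)\}\,dy=mb^2/2+o(mL^2).$$
Therefore $g^2/(2m)\le(ma-g)L+o(mL^2)$. In every case
$$g_+\le mL\{\sqrt{1+2a/L}-1+o(1)\}.$$
Together with (A.13), this proves the first assertion.

For the second, $|D(v)|=o(p)$, and only $o_p(p)$ rows of $T$ have $|\varepsilon_i|>\theta^3$. Thus $|\bar x_i^Tv|\le2$ for at least $p/2$ rows of $T$. On these rows $z_i/q\ge1/2$. Taking Euclidean norms over them and using (F2) gives $|v_1|\le C(1+\|v_\perp\|)$. □

**Lemma A.5.** *Fix $0<\kappa<\alpha$ with $(\alpha-\kappa)^2<2\kappa$. There is a random $v$ with $\|v\|\le5\theta^\alpha$ and*
$$\Delta(v)\ge mL\{(1-\mu)\alpha-\kappa-o_p(1)\}.$$

**Proof.** Put $a=\alpha L$, $N=N(a)$, $\ell_i=a+\log w_i$, and
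$$d=N-p+1\sim\alpha mL,\qquad k=\lfloor\kappa mL\rfloor,\qquad M=\lfloor p/(2k)\rfloor,\qquad R=\sqrt d\,e^a .$$
Then $\log M\sim L$ and $k^2/p\to\infty$. We look for $v$ with $v_1=0$.

*Step 1: the dual problem.* Let $U$ have rows $u_1,\dots,u_N$. By (F3), its column space may be realized as $\ker H$, where $H$ is a $d\times N$ standard Gaussian matrix independent of the errors.

Split the indices into $I_0=\{1,\dots,kM\}$, $I_1=\{p,\dots,N\}$ and the remainder $I_2$. Split $H$ and $\omega=(\varepsilon_i/w_i)_{i\le N}$ accordingly; note that $H_1$ is square.

Divide $I_0$ into $k$ blocks of size $M$. Let $\pi$ be the law of a vector $\mathbf c\in\mathbb R^{I_0}$ with independent blocks, each having one nonzero entry. The location of this entry is uniform in the block, and its value is uniform on $[k^{-1/2},2k^{-1/2}]$. Define the box
$$\mathcal C=\prod_{i\in I_1}[-b_i,b_i],\qquad b_i=\frac1{LRw_i}=\frac{e^{-\ell_i}}{L\sqrt d}.$$

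Suppose that $Uv_\perp=\xi$, where $\xi$ is $\omega$ plus $R\mathbf c$ on $I_0$ plus $R\mathbf e$ on $I_1$, with $\mathbf e\in\mathcal C$. Then the residuals vanish on $I_2$ and on all but $k$ rows of $I_0$, and are at most $1/L$ in absolute value on $I_1$. Hence
$$\sum_{i\le N}K(r_i(v))\ge N-k-o(m).\tag{A.14}$$
Such a $\xi$ exists in $\ker H$ exactly when $Y_{\mathbf c}=H_0\tilde{\mathbf c}$ lies in $\mathcal B$ for some $\mathbf c$, where
$$\tilde{\mathbf c}=\mathbf c+\omega_0/R,\qquad\mathcal B=-(H_1\omega_1+H_2\omega_2)/R-H_1\mathcal C .$$

Condition on the errors, $H_1$ and $H_2$. Whp,
$$\|\omega\|=o(R),\qquad\|\omega_0\|\le R\theta^{-2},\qquad\sup_{y\in\mathcal B}\|y\|^2=o(d),$$
$$\|H_1\|\le3\sqrt d,\qquad|\det H_1|\ge(c\sqrt d)^d .$$
These follow from (A.5), the bound $w_i\ge\theta^3$ on $I_0$, (F2), and the representation of $(\det H_1)^2$ as a product of independent $\chi^2_1,\dots,\chi^2_d$ variables.

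*Step 2: pair probabilities.* Put $P_{\mathbf c}=P(Y_{\mathbf c}\in\mathcal B)$ and
$$Z=\int P_{\mathbf c}^{-1}\,1\{Y_{\mathbf c}\in\mathcal B\}\,d\pi(\mathbf c).$$
Then $\mathrm EZ=1$ and $\mathrm EZ^2=\iint\Gamma\,d\pi\,d\pi$, where
$$\Gamma=\frac{P(Y_{\mathbf c}\in\mathcal B,\ Y_{\mathbf c'}\in\mathcal B)}{P_{\mathbf c}P_{\mathbf c'}}.$$
Let $\varrho$ be the cosine of the angle between $\tilde{\mathbf c}$ and $\tilde{\mathbf c}'$, and define $t$ by $\sqrt{1-\varrho^2}=e^{-t}$.

At standardized points $y,y'$, the joint normal density divided by the product of its marginals is at most $\exp\{dt+|\varrho|(\|y\|^2+\|y'\|^2)/2\}$. Hence
$$\log\Gamma\le dt+o(d)|\varrho|.\tag{A.15}$$

For large $t$ we need a second bound. We have
$$P_{\mathbf c'}\ge C^{-d}\operatorname{vol}(\mathcal B)\ge(CL)^{-d}\prod_{i\in I_1}e^{-\ell_i}.$$
Given $Y_{\mathbf c}$, the vector $H_1^{-1}Y_{\mathbf c'}$ is normal with covariance at least $ce^{-2t}d^{-1}I$. The event $Y_{\mathbf c'}\in\mathcal B$ confines its $i$th coordinate to an interval of length $2b_i$. Using only the coordinates with $\ell_i>t$, the conditional probability is at most $C^d\prod_{\ell_i>t}e^{t-\ell_i}$.

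On $I_1$ we have $\ell_i\le a+1$. With $t'=\min(t,a)$, (A.4) therefore gives
$$\log\Gamma\le\sum_{i\in I_1}\min(t,\ell_i)+Cd\log L\le m(at'-t'^2/2)+o(mL^2).\tag{A.16}$$

*Step 3: the second moment.* Choose $\epsilon>0$ so small that $\kappa'=(1-\epsilon)\kappa$ still satisfies $(\alpha-\kappa')^2<2\kappa'$. Let $t_0$ be a large integer depending on $\epsilon$, and let $t_0\le j\le a$.

If $t\ge j$, then $\tilde{\mathbf c}'$ is within $3e^{-j}$ of a bounded multiple of $\tilde{\mathbf c}$. So $\mathbf c'$ lies within $Ce^{-j}$ of one of $Ce^j$ points determined by $\mathbf c$. At least $(1-\epsilon)k$ blocks of $\mathbf c'$ are then within $Ce^{-j}/\sqrt{\epsilon k}$ of the corresponding blocks of that point. A given block has this property with probability at most $C_\epsilon e^{-j}/M$, because only one location of its nonzero entry is compatible with it. Thus
$$(\pi\otimes\pi)(t\ge j)\le Ce^j2^k(C_\epsilon e^{-j}/M)^{(1-\epsilon)k}\le\exp\{-\kappa'mL(j+L)+o(mL^2)\}.$$
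Combine this with (A.16), and write $x=j/L$. Each range $j\le t<j+1$, and the last range $t\ge\lfloor a\rfloor$, contributes to $\mathrm EZ^2$ at most
$$\exp\big[mL^2\{\alpha x-x^2/2-\kappa'(x+1)+o(1)\}\big].$$
The expression in braces is at most $(\alpha-\kappa')^2/2-\kappa'+o(1)$, which is negative. The total contribution of $t\ge t_0$ is therefore $o(1)$.

Let $S\sim\mathrm{Bin}(k,1/M)$ be the number of nonzero locations shared by $\mathbf c$ and $\mathbf c'$. Then $|\varrho|\le5S/k+C\theta^{-2}$. Fix a small $\eta>0$. By (A.15), the pairs with $t<t_0$ and $S>\eta k$ contribute at most $e^{Cd}2^kM^{-\eta k}=o(1)$.

If $S\le\eta k$, then $t\le\varrho^2$, and (A.15) gives $\log\Gamma\le C\eta(S+d\theta^{-2})$ with $C$ independent of $\eta$. Moreover,
$$\mathrm Ee^{C\eta S}\le\exp\{(e^{C\eta}-1)k/M\},\qquad k/M\sim2k^2/p,\qquad d\theta^{-2}=o(k^2/p).$$
Since $\eta$ is arbitrary, $\mathrm EZ^2\le\exp\{o(k^2/p)\}$. By the Cauchy–Schwarz inequality, $P(Z>0)\ge\exp\{-o(k^2/p)\}$.

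*Step 4: concentration.* When $Z>0$, choose $\xi$ as in Step 1, measurably in $H$ and the errors. It has norm at most $3R$. By (F3), the solution of $Uv_\perp=\xi$ has $\|v_\perp\|\le5e^a$ with conditional probability at least $1/2$. Define
$$\Xi=\max\Big\{\sum_{i\le N}K(r_i(v)):\ v_1=0,\ \|v\|\le5e^a\Big\}.$$
By (A.14), $P\{\Xi\ge N-k-o(m)\}\ge\exp\{-o(k^2/p)\}$.

Changing one pair $(u_i,\varepsilon_i)$ changes $\Xi$ by at most one. The bounded differences inequality (McDiarmid 1989) gives $P(|\Xi-\mathrm E\Xi|\ge x)\le2e^{-2x^2/N}$, and $N\sim p$. It follows that $\mathrm E\Xi\ge N-k-o(k)$, and then that $\Xi\ge N-k-o_p(k)$.

A maximizer $v$ in the definition of $\Xi$ is independent of the rows $i>N$. By (A.5), $\mathrm E|F_a(v)|\le Ce^a\sum_{i>N}w_i\le Cm$. Consequently,
$$\Delta(v)=\Xi-p-\sum_{p<i\le N}K(\varepsilon_i)+F_a(v)\ge(1-\mu)(N-p)-k-o_p(mL).$$
This proves the lemma. □

**Proof of Theorem 2(b).** Apply Lemma A.5 with $\alpha=\gamma/2$ and $\kappa$ slightly larger than $\alpha+1-\sqrt{1+2\alpha}$. By Lemma A.2, for every small $\epsilon>0$, whp
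$$\Delta(\hat v)\ge mL\{\Psi(\gamma/2)-\epsilon\}>0 .$$
Lemma A.4 then gives $\Psi(\alpha(\hat v))\ge\Psi(\gamma/2)-2\epsilon$. As $\Psi$ is strictly concave with its maximum at $\gamma/2$, we obtain $\|\hat v\|=\theta^{\gamma/2+o_p(1)}$. The second assertion of Lemma A.4 and (A.6) give $\|\hat\delta\|/\rho\asymp\|\hat v\|$, which proves (2.2). The argument applies simultaneously to all points at which $Q_n$ is within 1 of its supremum. □

**Proof of Corollary 1.** Sufficiency in (a) is Theorem 1. For necessity, apply Theorem 2 along a subsequence on which $\theta\to\infty$. Part (b) follows from Theorem 2, since $\mu^{-2}=1+\sigma^2/h^2$ for normal errors.

For (c), the submodel of active covariates satisfies (C1)–(C3) for large $n$. Let $q_s$ and $\rho_s$ be its values of $q$ and $\rho$. If $\hat\beta$ vanishes off the active set, it is within 1 of the supremum of the submodel criterion. Outside an event of vanishing probability, Theorem 2(b) for the submodel then gives $\|\hat\delta\|\le\rho_s\theta^\gamma$.

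The hazard rate bound gives $\log(p/s)\le4q(q_s-q)$, so $\rho_s\le\rho\,(s/p)^{\theta/4}$. Thus $\|\hat\delta\|=o(\rho)$ on this event. By (2.2) for the full model, this has probability tending to zero. □
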